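\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
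\newcommand{\Opr}{O_{\mathrm{pr}}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{A Short Proof of the Risk Bounds for\\ Quantile Additive Trend Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the risk bounds of Zhang, Ritscher and Madrid Padilla for quantile additive trend filtering. A single argument covers fixed and growing input dimension $d$. It yields the rate $n^{-2r/(2r+1)}$ with the original dependence on the total variation radius, with no logarithmic factor and no moment condition on the errors. The proof uses no covering numbers and no inverses of difference operators. Its only external tools are symmetrization with contraction, \Sidak's inequality and Gaussian concentration. It also lowers the dimension factor from $d^{(2r+2)/(2r+1)}$ to $d^{(2r-1)/(2r+1)}$, apart from a parametric term. We exclude only two degenerate regimes, in which we show that the original statements fail.
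\end{abstract}

\textbf{Keywords:} additive models, quantile regression, total variation, small ball probability.

\section{INTRODUCTION}

Quantile regression \citep{koenker1978} remains usable when the errors have no moments. Additive models keep the nonparametric rate of a one-dimensional problem when there are several covariates. Trend filtering \citep{mammen1997,kim2009,tibshirani2014} fits piecewise polynomials whose knots adapt to the data.

Quantile additive trend filtering (QATF), introduced by \citet{zhang2023}, combines the three. Their main results bound a Huber-type error of the constrained estimator, first for fixed input dimension and then for growing dimension. The proofs pass through more than twenty auxiliary statements, and they import a metric entropy bound for total variation balls. Our purpose is to prove the same results directly.

\subsection{Summary of Contributions}

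We derive both theorems of \citet{zhang2023} from one finite-sample inequality, Proposition~\ref{prop:main}. The complete proof occupies Sections~\ref{app:lemmas} and~\ref{app:proof} of the Appendix. Two changes make it short.

First, we localize in the population $L_2$ norm. The comparison between the Huber-type loss and the squared loss, which is the longest part of the original proof, then becomes one application of the Cauchy--Schwarz inequality.

Second, we bound the local Rademacher complexity without metric entropy. We cut each coordinate into about $k$ blocks and project out the piecewise polynomials. What is left is controlled by partial sums of the noise within blocks. A union bound over the blocks would cost a logarithm. We ask only that all these sums be small with probability $4^{-kd}$, and Gaussian concentration shows that this is enough. The bound holds for every design, so a growing dimension needs no separate complexity calculation.

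Section~\ref{app:credit} of the Appendix identifies the sources of the ideas we use, and Section~\ref{app:related} reviews related results.

\section{THE MODEL AND THE ESTIMATOR}

\subsection{Notations}

The order $r\ge1$ and the quantile level $\tau\in(0,1)$ are fixed, and $n>r$. Superscripts $i$ index observations and subscripts $j$ index coordinates. For inputs $X^1,\dots,X^n$ with distribution $\sF$, we write $\|g\|_n^2=n^{-1}\sum_i g(X^i)^2$ and $\|g\|_{L_m}^m=\int|g|^m\,d\sF$. The supremum of $|g|$ over the support of $\sF$ is $\|g\|_\infty$. We write $Z_n=\Opr(b_n)$ if $\sup_n\Prob(|Z_n|>Ab_n)\to0$ as $A\to\infty$.

The check function is $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$. Errors of estimation are measured by
\[
\Delta_n^2(g)=\frac1n\sum_{i=1}^n\phi(g(X^i)),\qquad \phi(u)=\min\{|u|,u^2\}.
\]
The function $\rho_\tau$ is convex and $1$-Lipschitz, and $\phi$ is $2$-Lipschitz.

\subsection{Model and Data Description}

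The inputs $X^1,\dots,X^n$ are i.i.d.\ with distribution $\sF$ on $[0,1]^d$, and
\[
Y^i=f_0(X^i)+\epsilon^i,\qquad f_0(x)=\sum_{j=1}^d f_{0j}(x_j).
\]
Given $X=(X^1,\dots,X^n)$, the errors are independent, and their conditional distribution functions satisfy $F_i(0)=\tau$. They need not be identically distributed.

\subsection{Falling Factorial Representation}

Let $X_j^{(1)}<\dots<X_j^{(n)}$ be the sorted values of coordinate $j$. The falling factorial space $\mathcal H_j$ of degree $r-1$ consists of the functions
\[
f_j=p_j+\sum_{\ell=1}^{n-r}\alpha_{j\ell}h_{j\ell},\qquad
h_{j\ell}(z)=\ind{z>X_j^{(\ell+r-1)}}\prod_{m=1}^{r-1}\bigl(z-X_j^{(\ell+m)}\bigr),
\]
where $p_j$ is a polynomial of degree less than $r$. The $(r-1)$th derivative of $f_j$, taken between the knots, is a step function with total variation
\begin{equation}\label{eq:tv}
TV(f_j^{(r-1)})=(r-1)!\sum_\ell|\alpha_{j\ell}|.
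\end{equation}
For a radius $V\ge0$, which may depend on $n$, let
\[
\cF^{(r)}(V)=\Bigl\{\sum_{j=1}^d f_j:\ f_j\in\mathcal H_j\text{ and }\sum_{i=1}^n f_j(X_j^i)=0\text{ for all }j,\ \ \sum_{j=1}^d TV(f_j^{(r-1)})\le V\Bigr\}.
\]
The QATF estimator is any measurable choice of
\[
\widehat f\in\operatorname*{arg\,min}_{f\in\cF^{(r)}(V)}\ \sum_{i=1}^n\rho_\tau\bigl(Y^i-f(X^i)\bigr).
\]
The formulation with discrete difference operators has the same fitted values, by the change of basis in Lemma~1 of \citet{sadhanala2019}. We will not need it.

\section{MAIN RESULTS}

We use the assumptions of \citet{zhang2023}, which are written out in Section~\ref{app:assumptions} of the Appendix. The gaps between inputs are $O(\log n/n)$ in each coordinate, and each $F_i$ grows at least linearly near zero. When $d$ grows, the coordinates are also independent. We always suppose that $f_0\in\cF^{(r)}(V)$; this includes the centering of its components and the condition $V\ge\sum_jTV(f_{0j}^{(r-1)})$. Put
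\[
a_n=n^{-\frac{2r}{2r+1}}\,V^{\frac{2}{2r+1}}\max\Bigl\{1,V^{\frac{2r-1}{2r+1}}\Bigr\}.
\]

\subsection{Error Bounds for a Fixed Dimension}

\begin{theorem}\label{thm:fixed}
Let $d$ and $\sF$ be fixed, and let Assumptions~\ref{as:gap} and~\ref{as:cdf} hold. Then $\Delta_n^2(\widehat f-f_0)=\Opr(a_n+n^{-1})$. If $nV^2$ is bounded away from zero, or if $r=1$, then
\begin{equation}\label{eq:fixed}
\Delta_n^2(\widehat f-f_0)=\Opr(a_n).
\end{equation}
\end{theorem}

\begin{remark}
Equation~\eqref{eq:fixed} is Theorem~3.1 of \citet{zhang2023}. The coordinates of the input may be dependent. The original statement puts no lower bound on $V$, but one is needed for $r\ge2$: linear functions are unconstrained, and estimating them costs $n^{-1}$ even when $V=0$.
\end{remark}

\subsection{Error Bounds for a Growing Dimension}

\begin{theorem}\label{thm:growing}
Let $d$ depend on $n$, and let Assumptions~\ref{as:gap}, \ref{as:cdf} and~\ref{as:product} hold. If $d=o(n)$, then
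\begin{equation}\label{eq:sharper}
\Delta_n^2(\widehat f-f_0)=\Opr\Bigl(d^{\frac{2r-1}{2r+1}}a_n+\max\{1,V\}\frac dn\Bigr).
\end{equation}
If in addition $ndV^2$ is bounded away from zero, then
\begin{equation}\label{eq:growing}
\Delta_n^2(\widehat f-f_0)=\Opr\Bigl(d^{\frac{2r+2}{2r+1}}a_n\Bigr).
\end{equation}
For $r=1$, \eqref{eq:growing} holds with no condition on $d$ or $V$.
\end{theorem}

\begin{remark}
Equation~\eqref{eq:growing} is Theorem~3.3 of \citet{zhang2023}. Their statement has no conditions on $d$ and $V$, although their proof takes $V$ bounded below and $d$ growing slowly. Proposition~\ref{prop:necessary} shows that, for $r\ge2$, \eqref{eq:growing} can fail when $ndV^2\to0$, and also when $d\ge cn$, however small the constant $c>0$ is.

The sublinear power of $d$ in \eqref{eq:sharper} is consistent with the linear lower bound of \citet{sadhanala2019}. They bound the variation of each component, whereas $V$ bounds the sum of the variations.
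\end{remark}

\section{CONCLUSION}

The risk bounds for QATF follow from convexity, a third moment inequality and a small ball estimate for partial sums. The same argument serves for fixed and growing dimension, and it improves the dependence on $d$. We have treated the constrained estimator, as the original theorems do. We have not determined whether the factor $\max\{1,V^{(2r-1)/(2r+1)}\}$ is necessary.

\newpage
\begin{center}\textbf{\Large Appendix}\end{center}
\appendix

\section{CONTRIBUTION OF PROOF TECHNIQUES}\label{app:credit}

From \citet{madrid2022} and \citet{zhang2023} we keep the curvature bound of Lemma~\ref{lem:curvature}, the reduction to a Rademacher complexity by convexity, and the splitting of the error into a polynomial and a bounded remainder. All three are proved again below. Lemma~\ref{lem:spline} is the comparison with truncated powers of \citet{tibshirani2014} and \citet{wang2014}. Checking curvature only on an $L_2$ sphere, by means of a higher moment, follows \citet{chinot2020}. The bound on the empirical radius in the proof of Proposition~\ref{prop:main} is a standard device; see \citet{koltchinskii2011}.

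The projection in Lemma~\ref{lem:width} follows \citet{dalalyan2017} and \citet{ortelli2021}, who then take a union bound and lose a logarithm. Our substitute for the union bound comes from the theory of small ball probabilities. Their connection with the size of convex sets is due to \citet{kuelbs1993}; for convex hulls, see \citet{li2000} and \citet{gao2010}. Bounding them by \Sidak's inequality on dyadic increments is classical \citep{talagrand1993}.

Our contribution is the combination. It removes the entropy theorem, the entropy integral, the estimates for pseudoinverses and empirical Gram matrices, and the separate analysis for growing $d$.

\section{PROOF SKETCH}

\textbf{Step 1.} Up to a negligible error, $\widehat f-f_0$ lies in a nonrandom convex class $\cG$ (Lemma~\ref{lem:spline}). By convexity it suffices to study the objective on an $L_2$ ball in $\cG$.

\textbf{Step 2.} The expected objective dominates the Huber-type loss (Lemma~\ref{lem:curvature}). On the boundary of the ball, this loss dominates the squared radius divided by $\max\{1,V\}$ (Lemmas~\ref{lem:design} and~\ref{lem:huber}).

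\textbf{Step 3.} The fluctuations of the objective over the ball are smaller than this lower bound (Lemma~\ref{lem:width}). Markov's inequality finishes the proof.

\section{ASSUMPTIONS FOR THEOREMS~\ref{thm:fixed} AND~\ref{thm:growing}}\label{app:assumptions}

The constants in these assumptions do not depend on $n$.

\begin{assumption}\label{as:gap}
The inputs have distinct values in each coordinate. With probability tending to one, the largest gap $w=\max_{i,j}(X_j^{(i+1)}-X_j^{(i)})$ is at most a constant times $(\log n)/n$.
\end{assumption}

\begin{assumption}\label{as:cdf}
There are $L,\underline f>0$ such that $|F_i(z)-\tau|\ge\underline f\,|z|$ for all $i$ and all $|z|\le L$.
\end{assumption}

\begin{assumption}[For Theorem~\ref{thm:growing} only]\label{as:product}
$\sF=\sF_1\times\dots\times\sF_d$, and each $\sF_j$ has a density on $[0,1]$ bounded below by $b_1>0$.
\end{assumption}

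\section{SUPPLEMENTARY LEMMAS}\label{app:lemmas}

For a class $T$ of functions and independent random signs $\xi^i$, let
\[
\cR_n(T)=\E\Bigl[\,\sup_{g\in T}\Bigl|\frac1n\sum_{i=1}^n\xi^ig(X^i)\Bigr|\ \Big|\ X\Bigr],\qquad \cR(T)=\E\,\cR_n(T).
\]
We quote three classical facts.

\textbf{(F1) Symmetrization and contraction} \citep[Lemma~6.3 and Theorem~4.12]{ledoux1991}. Let the pairs $(X^i,U^i)$ be independent, not necessarily identically distributed, and let $T$ be uniformly bounded. If $\varphi(\cdot,u)$ is $\Lambda$-Lipschitz and $\varphi(0,u)=0$ for every $u$, then
\[
\E\sup_{g\in T}\Bigl|\frac1n\sum_{i=1}^n\bigl[\varphi(g(X^i),U^i)-\E\varphi(g(X^i),U^i)\bigr]\Bigr|\le4\Lambda\,\cR(T).
\]

\textbf{(F2) \Sidak's inequality} \citep{sidak1967}. For any centered Gaussian vector $(G_m)$ and any $c_m>0$, $\Prob(|G_m|\le c_m\text{ for all }m)\ge\prod_m\Prob(|G_m|\le c_m)$.

\textbf{(F3) Gaussian concentration} \citep[Theorem~5.6]{boucheron2013}. If $\gamma\sim N(0,I_n)$ and $\Phi:\R^n\to\R$ is $\Lambda$-Lipschitz, then $\Prob(\Phi(\gamma)\le\E\Phi(\gamma)-x)\le e^{-x^2/(2\Lambda^2)}$ for $x>0$.

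\begin{definition}\label{def:class}
Let $\cP$ be the space of sums $\sum_jp_j(x_j)$ of polynomials of degree less than $r$, regarded as functions on the support of $\sF$. Let $\Pi$ be the orthogonal projection onto $\cP$ in $L_2(\sF)$. An \emph{atom} is a function
\[
\psi(x)=(x_j-a)^{r-1}\ind{x_j>a},\qquad 1\le j\le d,\quad a\in[0,1].
\]
Let $\cG$ be the class of finite sums $p+\sum_mc_m\psi_m$ with $p\in\cP$, atoms $\psi_m$, and $\sum_m|c_m|\le2V$. Let $\kappa$ be the smallest number in $[1,\infty]$ such that
\[
\|p\|_{L_3}\le\kappa\|p\|_{L_2}\ \text{ for all }p\in\cP,\qquad \|\psi-\Pi\psi\|_\infty\le\kappa\ \text{ for all atoms }\psi.
\]
\end{definition}

The class $\cG$ is nonrandom, convex and symmetric. For $g\in\cG$, the function $g-\Pi g$ is again in $\cG$, and
\begin{equation}\label{eq:bounded}
\|g-\Pi g\|_\infty\le2\kappa V.
\end{equation}
The suprema below are measurable, since rational knots and coefficients suffice. From now on, $\lesssim$ hides constants that depend only on $r$, $L$, $\underline f$ and an upper bound for $\kappa$.

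\begin{lemma}\label{lem:spline}
There is $\widehat g\in\cG$ with $\|\widehat f-f_0-\widehat g\|_\infty\le Vw$.
\end{lemma}

\begin{proof}
By \eqref{eq:tv}, $\widehat f-f_0=p+\sum_{j,\ell}\alpha_{j\ell}h_{j\ell}$ with $p\in\cP$ and $(r-1)!\sum|\alpha_{j\ell}|\le2V$. Form $\widehat g$ by replacing $h_{j\ell}$ with the atom in coordinate $j$ whose knot is $a=X_j^{(\ell+r-1)}$. Both functions vanish for $x_j\le a$. For $x_j>a$, both are products of $r-1$ factors in $[0,1]$, and their $m$th factors differ by at most $(r-1-m)w$. So the functions differ by at most $(r-1)(r-2)w/2\le(r-1)!\,w/2$.
\end{proof}

\begin{lemma}[Curvature]\label{lem:curvature}
Define
\[
\widehat M(g)=\frac1n\sum_{i=1}^n\bigl[\rho_\tau(\epsilon^i-g(X^i))-\rho_\tau(\epsilon^i)\bigr],\qquad M(g)=\E[\widehat M(g)\mid X].
\]
Under Assumption~\ref{as:cdf}, $\Delta_n^2(g)\lesssim M(g)$ for every function $g$.
\end{lemma}

\begin{proof}
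We have $\rho_\tau(\epsilon^i-u)-\rho_\tau(\epsilon^i)=\int_0^u(\ind{\epsilon^i\le z}-\tau)\,dz$. Since $F_i$ is monotone, the conditional mean of this bounded variable is
\[
\int_0^u(F_i(z)-\tau)\,dz\ \ge\ \underline f\int_0^{|u|}\min\{z,L\}\,dz\ \ge\ \tfrac12\underline f\min\{1,L\}\,\phi(u).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:design}
The constant $\kappa$ is finite for every $\sF$. Under Assumption~\ref{as:product}, it is bounded in terms of $r$ and $b_1$ alone.
\end{lemma}

\begin{proof}
A polynomial with zero $L_2$ norm vanishes on the support of $\sF$. Since $\cP$ is finite-dimensional, $\|p\|_\infty\le K\|p\|_{L_2}$ on $\cP$ for some $K$. Atoms take values in $[0,1]$, so $\kappa\le1+K$.

Under Assumption~\ref{as:product}, the same inequality holds for polynomials of degree less than $r$ in a single coordinate, with $K=K(r,b_1)$. Let $\psi$ be an atom in coordinate $j$, and let $\pi$ be its projection onto these polynomials in $x_j$. Then $\psi-\pi$ has mean zero, so it is orthogonal to all functions of the other coordinates. Hence $\Pi\psi=\pi$ and $\|\psi-\Pi\psi\|_\infty\le1+K$. Next, write $p\in\cP$ as its mean $\mu$ plus a sum of centered components $p_j$. By independence,
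\[
\|p-\mu\|_{L_4}^4\le\sum_j\|p_j\|_{L_4}^4+3\Bigl(\sum_j\|p_j\|_{L_2}^2\Bigr)^2\le(K^2+3)\|p\|_{L_2}^4.
\]
Thus $\|p\|_{L_3}\le|\mu|+\|p-\mu\|_{L_4}\le(1+(K^2+3)^{1/4})\|p\|_{L_2}$.
\end{proof}

\begin{lemma}[Comparison of losses]\label{lem:huber}
Let $\Delta_\sF^2(g)=\int\phi(g)\,d\sF$. For all $g\in\cG$,
\[
\|g\|_{L_2}^2\lesssim\bigl(1+V+\|g\|_{L_2}\bigr)\,\Delta_\sF^2(g).
\]
\end{lemma}

\begin{proof}
Both $\Pi g$ and $g-\Pi g$ have $L_2$ norm at most $\|g\|_{L_2}$. By the definition of $\kappa$ and \eqref{eq:bounded},
\[
\|g\|_{L_3}^3\le4\|\Pi g\|_{L_3}^3+4\|g-\Pi g\|_{L_3}^3\lesssim\|g\|_{L_2}^3+V\|g\|_{L_2}^2.
\]
Since $u^4\le\phi(u)(u^2+|u|^3)$, Cauchy--Schwarz gives $\|g\|_{L_2}^4\le\Delta_\sF^2(g)\bigl(\|g\|_{L_2}^2+\|g\|_{L_3}^3\bigr)$. The two bounds together prove the claim.
\end{proof}

\begin{lemma}[Local complexity]\label{lem:width}
Fix any inputs in $[0,1]^d$. Let $T\subset\cG$ be symmetric, with $\sigma=\sup_{g\in T}\|g\|_n<\infty$. For every integer $1\le k\le n$,
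\[
\cR_n(T)\lesssim\sigma\sqrt{\frac{kd}n}+\frac{Vk^{1/2-r}}{\sqrt n},
\]
with a constant that depends only on $r$.
\end{lemma}

\begin{proof}
Identify each function with its vector of values at the inputs, and use the Euclidean inner product on $\R^n$. Let $N$ be the power of two with $n/k\le N<2n/k$.

\emph{Blocks.} For each $j$, sort the indices $i$ by $X_j^i$. Cut this list after every $N$th entry, and also where $X_j^i$ passes $1/k,\dots,(k-1)/k$. Over all coordinates this produces at most $2kd$ blocks. Each has at most $N$ indices and spans a length of at most $1/k$ in its coordinate.

Let $W\subset\R^n$ be spanned by the vectors that vanish off one block and, on that block, equal a polynomial of degree less than $r$ in its coordinate. Then $\cP\subset W$ and $\dim W\le2rkd$. For $u\in\R^n$, let $S(u)$ be the maximum of $|\sum_{i\in J}u_i|$ over all final segments $J$ of blocks. We claim that
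\begin{equation}\label{eq:abel}
\langle u,g\rangle\le2Vk^{1-r}S(u)\qquad\text{for all }u\perp W\text{ and }g\in\cG.
\end{equation}
Indeed, an atom $\psi$ is a polynomial on every block of its coordinate, except for at most one block that contains values both $\le a$ and $>a$. Only that block contributes to $\langle u,\psi\rangle$. On it, $\psi$ is nondecreasing with values in $[0,k^{1-r}]$. Summation by parts gives $|\langle u,\psi\rangle|\le k^{1-r}S(u)$, and \eqref{eq:abel} follows.

\emph{A small ball estimate.} Let $P$ be the orthogonal projection onto $W$, let $\gamma\sim N(0,I_n)$, and put $u=\gamma-P\gamma$. We show that, for an absolute constant $C_0$,
\begin{equation}\label{eq:smallball}
\Prob\bigl(S(u)\le C_0\sqrt N\bigr)\ge4^{-kd}.
\end{equation}
For each level $\ell=0,\dots,\log_2N$, divide every block into runs of $N2^{-\ell}$ consecutive entries, starting from its right end and ignoring any remainder. A block has at most $2^\ell$ runs of level $\ell$. By the binary expansion of its length, a final segment is a disjoint union of runs, at most one from each level.

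Call a run $J$ of level $\ell$ \emph{good} if $|\sum_{i\in J}u_i|\le2(\ell+1)\sqrt{|J|}$. If all runs are good, then $S(u)\le C_0\sqrt N$ with $C_0=\sum_{\ell\ge0}2(\ell+1)2^{-\ell/2}$. The sum over $J$ equals $\langle\gamma,(I-P)\mathbf 1_J\rangle$, a centered Gaussian variable with variance at most $|J|$. So $J$ fails to be good with probability at most $2e^{-2(\ell+1)^2}$. By (F2), and the inequality $\prod(1-x_m)\ge1-\sum x_m$ within each block, all runs are good with probability at least
\[
\Bigl(1-\sum_{\ell\ge0}2^{\ell+1}e^{-2(\ell+1)^2}\Bigr)^{2kd}\ge2^{-2kd}.
\]

\emph{Concentration.} The function $\Phi(\gamma)=\sup_{g\in T}\langle\gamma-P\gamma,g\rangle$ is $\sigma\sqrt n$-Lipschitz. By \eqref{eq:abel} and \eqref{eq:smallball}, it is at most $b=2C_0Vk^{1-r}\sqrt N$ with probability at least $4^{-kd}$. Comparing this with (F3) gives
\[
\E\Phi(\gamma)\le b+\sigma\sqrt{2nkd\log4}.
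\]
Also, $\E\sup_{g\in T}\langle P\gamma,g\rangle\le\sigma\sqrt{n\dim W}$ by Cauchy--Schwarz. Finally, writing $\gamma_i=\xi^i|\gamma_i|$ and applying Jensen's inequality to the $|\gamma_i|$,
\[
n\,\cR_n(T)\le\sqrt{\pi/2}\ \E\sup_{g\in T}\langle\gamma,g\rangle\lesssim\sigma\sqrt{nkd}+Vk^{1-r}\sqrt{n/k}.\qedhere
\]
\end{proof}

\section{PROOF OF THEOREMS~\ref{thm:fixed} AND~\ref{thm:growing}}\label{app:proof}

Put $B=\max\{1,V\}$ and $\eta=d^{(2r-1)/(2r+1)}a_n+Bd/n$. Since $V\le B$,
\begin{equation}\label{eq:an}
Vn^{-\frac{2r}{2r+1}}\le a_n\le Bn^{-\frac{2r}{2r+1}}.
\end{equation}

\begin{proposition}\label{prop:main}
Let Assumption~\ref{as:cdf} hold. For every $t\ge2$ with $t^2\eta\le B$,
\[
\Prob\Bigl(\Delta_n^2(\widehat f-f_0)>t^2\eta\ \text{ and }\ Vw\le\eta\Bigr)\lesssim\frac1t.
\]
\end{proposition}

\begin{proof}
Let $s=t\sqrt{B\eta}$, so that $s\le B$, and let $\cG_s=\{g\in\cG:\|g\|_{L_2}\le s\}$. Set $k_*=\bigl(\sqrt n\,V/(Bd)\bigr)^{2/(2r+1)}$ and $k=\lfloor k_*\rfloor+1\le n$. Then $\eta=Bd(k_*+1)/n$, and
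\begin{equation}\label{eq:k}
\frac{Vk^{1/2-r}}{\sqrt n}\le\frac{Bkd}n\le\eta.
\end{equation}

\emph{The complexity of $\cG_s$.} Let $\cQ=\{g-\Pi g:g\in\cG_s\}$ and $\sigma=\sup_{q\in\cQ}\|q\|_n$. The class $\cQ$ is a symmetric subset of $\cG_s$, and its members are bounded by $2\kappa V$. In particular $\cR(\cQ)$ is finite. Applying (F1) to the $4\kappa V$-Lipschitz function $z\mapsto\min\{z^2,4\kappa^2V^2\}$ gives
\[
\E\sigma^2\le s^2+16\kappa V\,\cR(\cQ).
\]
Taking expectations in Lemma~\ref{lem:width} and using \eqref{eq:k}, we get
\[
\cR(\cQ)\lesssim\sqrt{\eta/B}\,\sqrt{\E\sigma^2}+\eta\lesssim t\eta+\sqrt{\eta\,\cR(\cQ)},
\]
and hence $\cR(\cQ)\lesssim t\eta$. If $(e_m)$ is an $L_2(\sF)$-orthonormal basis of $\cP$, which has at most $rd$ elements, then
\[
\cR(\Pi\cG_s)\le s\Bigl(\sum_m\E\Bigl[\frac1n\sum_i\xi^ie_m(X^i)\Bigr]^2\Bigr)^{1/2}\le s\sqrt{rd/n}\lesssim t\eta.
\]
Thus $\cR(\cG_s)\lesssim t\eta$. Now define
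\[
Z=\sup_{g\in\cG_s}|\widehat M(g)-M(g)|+\sup_{g\in\cG_s}|\Delta_n^2(g)-\Delta_\sF^2(g)|.
\]
Apply (F1) conditionally on $X$ to the first term, and unconditionally to the second. This gives
\begin{equation}\label{eq:Z}
\E Z\le12\,\cR(\cG_s)\lesssim t\eta.
\end{equation}

\emph{Localization.} Suppose that the event in the proposition occurs, and take $\widehat g$ from Lemma~\ref{lem:spline}. Since $f_0$ is feasible, $\widehat M(\widehat f-f_0)\le0$. The Lipschitz properties of $\rho_\tau$ and $\phi$ then give
\[
\widehat M(\widehat g)\le\eta,\qquad\Delta_n^2(\widehat g)\ge(t^2-2)\eta\ge t^2\eta/2.
\]
If $\|\widehat g\|_{L_2}\le s$, put $g=\widehat g$. Otherwise put $g=s\widehat g/\|\widehat g\|_{L_2}$; in this case Lemma~\ref{lem:huber} and $1+V+s\le3B$ give $t^2\eta=s^2/B\lesssim\Delta_\sF^2(g)$. In both cases $g\in\cG_s$ and $t^2\eta\lesssim\Delta_n^2(g)+Z$. Moreover $\widehat M(g)\le\eta$, because $\widehat M$ is convex and $\widehat M(0)=0$. By Lemma~\ref{lem:curvature},
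\[
t^2\eta\lesssim M(g)+Z\le\widehat M(g)+2Z\le\eta+2Z.
\]
By Markov's inequality and \eqref{eq:Z}, this has probability $\lesssim(\eta+t\eta)/(t^2\eta)\lesssim1/t$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:growing}]
In either setting $\kappa$ is bounded uniformly in $n$, by Lemma~\ref{lem:design}. By \eqref{eq:an} and Assumption~\ref{as:gap}, $Vw\le\eta$ with probability tending to one. If $d=o(n)$, then \eqref{eq:an} also gives $\eta/B\le(d/n)^{2r/(2r+1)}+d/n\to0$. So Proposition~\ref{prop:main} applies to each fixed $t\ge2$ for all large $n$, and
\[
\Delta_n^2(\widehat f-f_0)=\Opr(\eta).
\]
This is \eqref{eq:sharper}. For fixed $d$ it gives $\Opr(a_n+n^{-1})$, since $V/n\le a_n$. The identity
\begin{equation}\label{eq:ratio}
d^{\frac{2r+2}{2r+1}}a_n=\frac{Bd}n\bigl(nd\min\{1,V^2\}\bigr)^{\frac1{2r+1}}
\end{equation}
shows that the term $Bd/n$ can be absorbed when $ndV^2$ is bounded away from zero. This proves \eqref{eq:fixed} and \eqref{eq:growing} under the stated conditions on $V$ and $d$.

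It remains to remove those conditions for $r=1$. A centered component is then bounded at the inputs by its total variation, so $\Delta_n^2(\widehat f-f_0)\le\min\{2V,4V^2\}$. If $V\le n^{-1/2}$, then $V^2\le a_n$. If $d\ge\sqrt n$, then $V\le d^{4/3}a_n$. Along the remaining values of $n$ we have $nV^2>1$ and $d<\sqrt n$, which is a case already proved.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:main} is unchanged if the inputs are merely independent and $\sF$ denotes the average of their laws. It therefore covers a deterministic design, with $\kappa$ computed from the empirical distribution.
\end{remark}

\section{DISCUSSION OF THE RANGES OF $V$ AND $d$}

This section is not used in the proofs above. It shows why the conditions on $V$ and $d$ cannot be dropped.

\begin{proposition}\label{prop:necessary}
Let $r\ge2$, $\tau=1/2$ and $f_0=0$, and let the inputs be uniform on $[0,1]^d$, with $d$ at most polynomial in $n$. In each case below, there are errors satisfying Assumption~\ref{as:cdf} and a choice of $\widehat f$ for which \eqref{eq:growing} fails:
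\begin{itemize}
\item[(a)] $d<n$ and $ndV^2\to0$;
\item[(b)] $V=1$ and $d\ge cn$ for a constant $c\in(0,1)$.
\end{itemize}
For fixed $d$, case (a) also contradicts \eqref{eq:fixed}.
\end{proposition}

\begin{proof}
Assumption~\ref{as:gap} holds because $\Prob(w>x)\le nd(1-x)^n$. Let $\cL\subset\R^n$ consist of the values of the empirically centered linear functions. Almost surely $\dim\cL=\min\{d,n-1\}$. Adding an element of $\cL$ to a fit preserves feasibility. In both cases we take the errors independent of the inputs.

(a) Let $\epsilon\sim N(0,I_n)$, and let $P$ be the orthogonal projection onto $\cL$. If $v$ is a fitted vector for the responses $\epsilon-P\epsilon$, then $\widehat\theta=v+P\epsilon$ is a fitted vector for $\epsilon$. Given $X$ and $v$, we have $\widehat\theta_i\sim N(v_i,P_{ii})$, so $\widehat\theta_i^2<P_{ii}/16$ with probability at most $1/4$. Since $\sum_iP_{ii}=d$, Markov's inequality shows that
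\[
\sum_iP_{ii}\ind{\widehat\theta_i^2\ge P_{ii}/16}\ge d/2
\]
with probability at least $1/2$. On this event $\Delta_n^2(\widehat f)\ge d/(32n)$, because $P_{ii}\le1$. By \eqref{eq:ratio}, the rate in \eqref{eq:growing} is $o(d/n)$.

(b) With probability $c/2$ let $\epsilon^i$ be uniform on $[-1,1]$, and otherwise let it be $\pm2^i$ with a fair sign. Assumption~\ref{as:cdf} holds with $L=1$ and $\underline f=c/4$. Let $A$ be the set of indices $i>cn/4$ with $|\epsilon^i|=2^i$. With probability tending to one, fewer than $\dim\cL$ indices lie outside $A$. There is then a nonzero $p\in\cL$ supported on $A$, which we choose as a function of $X$ and $A$.

If a fitted vector satisfies $|\widehat\theta_i|<2^i$ for all $i\in A$, then optimality in the direction $p$ forces $\sum_{i\in A}p_i\operatorname{sign}(\epsilon^i)=0$. This has conditional probability at most $1/2$. So with probability at least $1/2-o(1)$, every minimizer has $\Delta_n^2(\widehat f)\ge2^{cn/4}/n$. The rate in \eqref{eq:growing} is at most polynomial in $n$.
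\end{proof}

\section{RELATED WORKS}\label{app:related}

\subsection{Review of Proofs by Metric Entropy}

The rate $n^{-2r/(2r+1)}$ for least squares with a total variation penalty is due to \citet{mammen1997}. It was transferred to trend filtering by \citet{tibshirani2014} and \citet{wang2014}, and to additive models by \citet{sadhanala2019}. The quantile versions are due to \citet{madrid2022} for one covariate and to \citet{zhang2023} for additive models. These proofs rest on entropy bounds of the kind established by \citet{birman1967}. We know of no earlier proof of the QATF theorems other than the original one.

\subsection{Review of Proofs without Metric Entropy}

\citet{ortelli2021} use projections for univariate least squares and obtain the rate with an extra factor $(\log n)^{1/(2r+1)}$. \citet{zhangchatterjee2022} and \citet{ghoshal2026} prove pointwise bounds for penalized quantile total variation denoising, which corresponds to $d=r=1$. \citet{chatterjee2024} gives a pointwise analysis at higher orders for a different univariate estimator. These results do not cover the additive quantile problem.

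\end{document}
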